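\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\avg}[1]{\langle #1\rangle_T}

\title{Counting Idle Slots: A Short Proof of Threshold Optimality for Version AoI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A source with a limited transmission budget must decide which updates are worth sending. The Version Age of Information (VAoI) evaluates these decisions by the number of versions that the receiver has missed. For Bernoulli version generation, a memoryless erasure channel with feedback, and an average rate constraint, Delfani and Pappas showed that an explicit mixture of two adjacent threshold policies minimizes the average VAoI. Their proof uses Lagrangian duality, Bellman equations, value iteration, a stationary distribution, and a structure theorem for constrained Markov decision processes. In this paper, we replace these steps by two telescoping sums. The first reduces the problem to the VAoI accumulated in idle slots. The second bounds this quantity from below, and the mixed policy meets the bound with equality. We thus obtain the optimal threshold, the mixing probability, and the minimum average VAoI over all causal policies, without truncating the state space. The same sums give the average VAoI along a line of relays that always forward, and show that the mixed policy minimizes every time-averaged tail probability at every node of that line.
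\end{abstract}

\section{Introduction}
Status update systems spend energy and bandwidth to keep a receiver informed about a remote source. The Age of Information (AoI)~\cite{kaul} measures the result in elapsed time, whereas the VAoI~\cite{yates} measures it in missed versions. When transmissions are rationed, a natural rule is to wait until the receiver is several versions behind and then transmit until an update gets through.

The main optimization result of Delfani and Pappas~\cite[Theorem~1]{dp} makes this rule exact for a Bernoulli source and a memoryless erasure channel. It identifies a mixture of two adjacent thresholds as optimal under an average rate constraint, and gives its parameters in closed form. The proof has three stages. First, the state space is truncated, and duality for constrained Markov decision processes (\textsc{cmdp}s)~\cite{altman}, average-cost dynamic programming~\cite{bertsekas}, and an induction on value iterates establish a threshold structure. Second, the balance equations of each threshold policy are solved and the resulting series are summed. Third, the thresholds are compared, and a theorem of Beutler and Ross~\cite{beutler} justifies the mixture.

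In this work, we show that all three stages can be avoided by examining the slots in which the source is \emph{idle}. The transmitting slots contribute the same amount to the average VAoI under every policy of finite cost, so only the idle slots matter. The rate constraint forces the source to be idle often. However, each delivery buys only a limited expected number of idle slots before the VAoI reaches a given level $n$. The remaining idle slots must be spent at level $n$ or above, and summing over $n$ gives the exact optimum.

Our contributions, all within the model of~\cite{dp}, are the following:
\begin{inparaenum}[1)]
\item We prove \cite[Theorem~1]{dp}, with optimality among all causal policies, from the one-slot increments of the VAoI and of its minimum with $n$. No result on Markov chains or decision processes is used.
\item We recover the multi-hop formula \cite[Theorem~2]{dp} from the first of these two calculations.
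\item We deduce that the same policy minimizes all time-averaged tail probabilities of the VAoI at all nodes simultaneously.
\end{inparaenum}

Section~\ref{sec_related} discusses earlier work, and Section~\ref{sec_model} fixes the model. Sections~\ref{sec_single} and~\ref{sec_multi} treat one hop and several hops, respectively. Section~\ref{sec_num} works through an example, and Section~\ref{sec_concl} gives closing remarks. The proof of the main theorem consists of Lemma~\ref{lem_thr} and Appendices~\ref{app_idle}--\ref{app_main}.

\section{Related Works}
\label{sec_related}
The closest work is~\cite{dp}, to which the optimal policy, the threshold formulas, and the multi-hop formula below are due. Its extended version~\cite{dp2} adds feedback between relays. It again proceeds through a structural lemma, the stationary distribution, and a cited \textsc{cmdp} result. For the AoI, which is the case of one new version per slot, Ceran, G\"und\"uz, and Gy\"orgy~\cite{ceran} had earlier derived the optimal randomized threshold policy in closed form, using Lagrangian relaxation and Bellman equations on a countable state space.

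Bounds that hold for every policy also have a long history. In~\cite{kadota}, the AoI is bounded from below by applying Jensen's inequality to inter-delivery times. Talak, Karaman, and Modiano~\cite{talak} use a conservation law for the AoI removed by successful transmissions; Proposition~\ref{prop_idle} is its VAoI counterpart. Proving optimality through linear inequalities that the candidate policy makes tight is the idea of the achievable region method~\cite{bertsimas}. Ni\~no-Mora~\cite{nino} applies the related theory of partial conservation laws to obtain Whittle indices for AoI with general nondecreasing costs. Telescoping an expected drift is standard~\cite{neely}, and Proposition~\ref{prop_level} can be read as a level-crossing argument in the spirit of~\cite{brill}. What we add is the particular family of inequalities for idle slots, which both evaluates the threshold policies and proves their mixture optimal.

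For multi-hop networks, Yates~\cite{yates} obtains linear recursions for the average version age in continuous time, and our treatment of relays is similar. Optimality of the AoI in stochastic order was studied in~\cite{bedewy} for multi-hop queueing models. None of the works cited here is needed in our proofs.

\section{System Model}
\label{sec_model}
We use the model of~\cite{dp}, with slots $t\in\{0,1,2,\dots\}$.

\textit{Single- and Multi-hop Setups:}
Node $0$ always holds the current version of the source. It reaches node $N+1$ through relays $1,\dots,N$, and $N=0$ gives the single-hop setup. Let $G(t)\in\{0,1\}$ indicate that a new version is generated in slot $t$. Let $S_i(t)\in\{0,1\}$ indicate that a transmission from node $i$ to node $i+1$ in that slot would succeed. These variables are mutually independent, with $\E[G(t)]=p_g$ and $\E[S_i(t)]=\rho_i$, where $p_g,\rho_i\in(0,1]$. We write $p_s=\rho_0$. Node $0$ transmits if $a(t)=1$ and is idle if $a(t)=0$, while every relay forwards its stored version in every slot.

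\textit{Version Age of Information:}
Let $\Delta_i(t)$ be the number of versions by which node $i$ trails the source, and abbreviate $\Delta=\Delta_1$. The initial values are fixed and finite. A delivered packet carries the version that its sender held at the start of the slot. Hence, for $1\le i\le N$,
\begin{align}
\Delta(t+1)&=G(t)+\big(1-a(t)S_0(t)\big)\Delta(t), \label{eq_dyn}\\
\Delta_{i+1}(t+1)&=G(t)+S_i(t)\Delta_i(t)\notag\\
&\qquad+\big(1-S_i(t)\big)\Delta_{i+1}(t). \label{eq_relay}
\end{align}
For a nonnegative process $X$, we write
\begin{align*}
\avg{X}=\frac1T\sum_{t=0}^{T-1}\E[X(t)],\qquad \bar X=\limsup_{T\to\infty}\,\avg{X}.
\end{align*}
Thus $\bar\Delta$ is the average VAoI. The upper limit admits policies whose averages do not converge.

\textit{Update Policies:}
A \emph{causal} policy chooses $a(t)$ from the entire history before slot $t$, which determines the current VAoI values, and from private randomness. In particular, $G(t)$ and the $S_i(t)$ are independent of that history and $a(t)$ taken together. Given $\alpha\in(0,1]$, a causal policy is \emph{feasible} if
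\begin{align}
\bar a\le\alpha. \label{eq_rate}
\end{align}
Two kinds of policies play a special role:
\begin{itemize}
\item \textbf{Threshold policy}: $a(t)=\ind{\Delta(t)\ge k}$ for an integer $k\ge0$, which is denoted by $\Delta_T$ in~\cite{dp}.
\item \textbf{Mixed threshold policy}: one of two threshold policies is drawn at random before slot $0$ and followed thereafter. Its rate and average VAoI are the corresponding weighted means, as in~\cite{dp}.
\end{itemize}

\section{Analysis of VAoI in a Single-hop Setup}
\label{sec_single}
We define the \emph{idle VAoI} by
\begin{align*}
Z(t)=\big(1-a(t)\big)\Delta(t).
\end{align*}
We also define numbers $R(n)$ by $R(0)=1$ and
\begin{align}
\frac1{R(n)}=1+\frac{p_s}{p_g}(n-p_g),\qquad n\ge1. \label{eq_R}
\end{align}
Equivalently, $R(n)=\frac{p_g}{(n-1)p_s+\beta}$ with $\beta=1-(1-p_s)(1-p_g)$, which is the form used in~\cite{dp}.

\subsection{VAoI of an arbitrary policy}
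\begin{proposition}
\label{prop_idle}
Every causal policy satisfies
\begin{align}
\bar\Delta=\bar Z+\frac{p_g}{p_s}, \label{eq_idle}
\end{align}
where both sides may be infinite. If they are finite, then $\avg{\Delta}-\avg{Z}\to p_g/p_s$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app_idle}, which sums the increments of $\Delta(t)$.
\end{proof}

\begin{proposition}
\label{prop_level}
For every causal policy and all integers $n,T\ge1$,
\begin{align}
\avg{\ind{Z\ge n}}\ \ge\ 1-\frac{\avg{a}}{R(n)}-\varepsilon_{n,T}, \label{eq_level}
\end{align}
where $|\varepsilon_{n,T}|\le n/(p_gT)$. Equality holds if the policy never transmits while $\Delta(t)<n$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app_level}, which sums the increments of $\min\{\Delta(t),n\}$.
\end{proof}

To interpret \eqref{eq_level}, note that a policy of rate $r$ is idle in a fraction $1-r$ of the slots and delivers at rate $p_sr$. After a delivery, the VAoI restarts from a mean of $p_g$ and, if left alone, takes $(n-p_g)/p_g$ slots on average to reach $n$. This leaves a fraction of at least $1-r-p_sr(n-p_g)/p_g=1-r/R(n)$ for idle slots at level $n$ or above.

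\subsection{VAoI of threshold policy}
The equality case of Proposition~\ref{prop_level} evaluates the threshold policies, and the inequality shows that their mixture cannot be improved.

\begin{lemma}
\label{lem_thr}
Under the threshold policy with threshold $k\ge0$, the rate $\avg{a}$ converges to $R(k)$, and $\avg{\Delta}$ converges to
\begin{align}
\bar\Delta_{(k)}=\frac{p_g}{p_s}+\frac{k(k-1)p_s}{2p_g}\,R(k). \label{eq_thr}
\end{align}
\end{lemma}
\begin{proof}
For $k=0$, we have $a=1$ and $Z=0$, and Proposition~\ref{prop_idle} applies. For $k\ge1$, we have $Z<k$, and \eqref{eq_level} is an equality for $1\le n\le k$. At $n=k$ its left side vanishes, so $\avg{a}\to R(k)$. Since $Z=\sum_{n=1}^{k}\ind{Z\ge n}$, it follows that
\begin{align*}
\avg{Z}\to\sum_{n=1}^{k}\Big(1-\frac{R(k)}{R(n)}\Big)=R(k)\,\frac{p_s}{p_g}\sum_{n=1}^{k}(k-n).
\end{align*}
Proposition~\ref{prop_idle} now gives \eqref{eq_thr}.
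\end{proof}

\begin{theorem}[{\cite[Theorem~1]{dp}}]
\label{thm_main}
Let $p_g,p_s,\alpha\in(0,1]$, and set
\begin{align}
k^*&=\left\lceil\frac{p_g}{p_s}\Big(\frac1\alpha-1+p_s\Big)\right\rceil, \label{eq_k}\\
\gamma&=\frac{R(k^*-1)-\alpha}{R(k^*-1)-R(k^*)}. \label{eq_gamma}
\end{align}
If $p_g=\alpha=1$, where \eqref{eq_gamma} reads $0/0$, set $\gamma=1$. Let $\pi^*$ be the mixed threshold policy that draws $k^*$ with probability $\gamma$ and $k^*-1$ otherwise. Then $\pi^*$ has rate $\alpha$ and minimizes $\bar\Delta$ over all causal policies satisfying \eqref{eq_rate}. The minimum is
\begin{align}
\bar\Delta^*&=\frac{p_g}{p_s}+\sum_{n=1}^{k^*-1}\Big(1-\frac{\alpha}{R(n)}\Big) \label{eq_opt}\\
&=\gamma\bar\Delta_{(k^*)}+(1-\gamma)\bar\Delta_{(k^*-1)}. \label{eq_mix}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app_main}, which sums \eqref{eq_level} over $n<k^*$.
\end{proof}

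\section{Analysis of VAoI in a Multi-hop Setup}
\label{sec_multi}
In terms of the idle VAoI, \eqref{eq_dyn} becomes
\begin{align}
\Delta(t+1)=G(t)+S_0(t)Z(t)+\big(1-S_0(t)\big)\Delta(t). \label{eq_virtual}
\end{align}
This is the relay equation \eqref{eq_relay} with $Z$ as the upstream VAoI. Indeed, staying idle has the same effect as resending the version that the receiver already holds. The calculation for the first hop therefore serves for every hop.

\begin{theorem}[{cf.\ \cite[Theorem~2]{dp}}]
\label{thm_multi}
Under every causal source policy, with relays that forward in every slot,
\begin{align}
\bar\Delta_{N+1}=\bar\Delta_1+p_g\sum_{i=1}^N\frac1{\rho_i}. \label{eq_multi}
\end{align}
If $\E[\Delta_1(t)]$ has a finite limit as $t\to\infty$, then so does $\E[\Delta_{N+1}(t)]$, and these limits obey the same relation.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_multi}.
\end{proof}

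Hence $\pi^*$ also minimizes the average VAoI at the destination. Because Proposition~\ref{prop_level} treats each level separately, it yields a conclusion about the whole distribution as well.

\begin{corollary}
\label{cor_tail}
Let $\Delta_i^*(t)$ denote the VAoI at node $i$ under $\pi^*$. For every feasible policy, every $1\le i\le N+1$, and every integer $n\ge0$,
\begin{align*}
\liminf_{T\to\infty}\,\avg{\ind{\Delta_i\ge n}}\ \ge\ \lim_{T\to\infty}\avg{\ind{\Delta^*_i\ge n}},
\end{align*}
and the limit on the right exists.
\end{corollary}
\begin{proof}
See Appendix~\ref{app_tail}.
\end{proof}

\emph{Remark:} The state of the truncated \textsc{cmdp} in \cite[Appendix~A]{dp} is $\min\{\Delta,\Delta_{\max}\}=\sum_{n=1}^{\Delta_{\max}}\ind{\Delta\ge n}$. For any $\Delta_{\max}\ge k^*$, this state suffices to run $\pi^*$, and Corollary~\ref{cor_tail} shows that $\pi^*$ is exactly optimal for the truncated problem too.

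\section{Numerical Results}
\label{sec_num}
We illustrate the formulas by exact evaluation at $p_s=0.8$, $p_g=0.3$, and $\alpha=0.05$, a setting considered in~\cite{dp}. Here $R(n)=15/(40n+3)$ for $n\ge1$, so $k^*=8$ and $\gamma=5491/12000$. By Proposition~\ref{prop_level}, every feasible policy is idle with $\Delta\ge n$ in a long-run fraction of at least $0.99-2n/15$ of the slots. Summing over $n=1,\dots,7$ gives $\bar Z\ge959/300$.

On the other hand, Lemma~\ref{lem_thr} gives $\bar Z=1120/323$ for threshold $8$ and $\bar Z=840/283$ for threshold $7$. Their mixture attains the bound, since
\begin{align*}
\frac{5491}{12000}\cdot\frac{1120}{323}+\frac{6509}{12000}\cdot\frac{840}{283}=\frac{959}{300}.
\end{align*}
Adding $p_g/p_s=3/8$ yields $\bar\Delta^*\approx3.572$.

\section{Conclusion}
\label{sec_concl}
We gave an elementary proof that the mixed threshold policy of~\cite{dp} minimizes the average VAoI of a Bernoulli source over a memoryless erasure channel under a rate constraint. One telescoping sum isolates the cost of the idle slots, and a second bounds that cost level by level. The equality case supplies the closed-form expressions. The same two sums give the multi-hop average and the optimality of this policy for every time-averaged tail probability.

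\appendices

\section{}
\label{app_idle}
\begin{proof}[Proof of Proposition~\ref{prop_idle}]
By \eqref{eq_dyn}, causality, and $a\Delta=\Delta-Z$,
\begin{align*}
\E[\Delta(t+1)-\Delta(t)]=p_g-p_s\,\E[\Delta(t)-Z(t)].
\end{align*}
Summing over $0\le t<T$ and dividing by $p_sT$ gives
\begin{align}
\avg{\Delta}=\avg{Z}+\frac{p_g}{p_s}+\frac{\Delta(0)-\E[\Delta(T)]}{p_sT}. \label{eq_tel}
\end{align}
If $\bar\Delta=\infty$, then $\bar Z=\infty$, because $\Delta(T)\ge0$. Suppose that $\bar\Delta<\infty$, and let $L=\lceil\sqrt T\rceil$. The VAoI grows by at most one per slot, so $\Delta(T)\le L+\Delta(t)$ for $T-L\le t<T$. Averaging over these $L$ slots gives
\begin{align*}
\frac{\E[\Delta(T)]}{T}\le\frac LT+\frac{\avg{\Delta}}{L}\to0.
\end{align*}
The last term of \eqref{eq_tel} thus tends to zero, which proves both claims.
\end{proof}

\section{}
\label{app_level}
\begin{proof}[Proof of Proposition~\ref{prop_level}]
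Let $Y(t)=\min\{\Delta(t),n\}$. Omitting the argument $t$ on the right, we claim that
\begin{align}
Y(t+1)-Y(t)\ge G(1-a)\ind{\Delta<n}-aS_0(n-G). \label{eq_step}
\end{align}
There are three cases.
\begin{itemize}
\item \textit{Idle slot:} both sides equal $G\ind{\Delta<n}$.
\item \textit{Failed transmission:} the left side is $G\ind{\Delta<n}$, and the right side is $0$.
\item \textit{Successful transmission:} the left side is $G-\min\{\Delta,n\}$, and the right side is $G-n$.
\end{itemize}
So \eqref{eq_step} holds, and it is an equality unless the source transmits while $\Delta<n$.

Now substitute $(1-a)\ind{\Delta<n}=1-a-\ind{Z\ge n}$ and take expectations. By causality and \eqref{eq_R},
\begin{align*}
&\E[Y(t+1)-Y(t)]\\
&\quad\ge p_g\big(1-\E[a]-\Prob(Z\ge n)\big)-p_s(n-p_g)\E[a]\\
&\quad=p_g\Big(1-\Prob(Z\ge n)-\frac{\E[a]}{R(n)}\Big).
\end{align*}
Summing over $0\le t<T$ and dividing by $p_gT$ gives \eqref{eq_level} and its equality case, with $\varepsilon_{n,T}=\E[Y(T)-Y(0)]/(p_gT)$. The bound on $\varepsilon_{n,T}$ follows from $0\le Y\le n$.
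\end{proof}

\section{}
\label{app_main}
\begin{proof}[Proof of Theorem~\ref{thm_main}]
By \eqref{eq_R} and \eqref{eq_k}, $k^*$ is the least integer $n\ge1$ with $R(n)\le\alpha$. Since $R(0)=1$, we have $R(k^*)\le\alpha\le R(k^*-1)$, and the outer terms coincide only when $p_g=\alpha=1$. Hence $\gamma\in[0,1]$, and by Lemma~\ref{lem_thr} the rate of $\pi^*$ converges to $\gamma R(k^*)+(1-\gamma)R(k^*-1)=\alpha$.

Every policy satisfies $Z\ge\sum_{n=1}^{k^*-1}\ind{Z\ge n}$. For a feasible policy, Proposition~\ref{prop_level} therefore gives
\begin{align*}
\bar Z\ge\limsup_{T\to\infty}\sum_{n=1}^{k^*-1}\avg{\ind{Z\ge n}}\ge\sum_{n=1}^{k^*-1}\Big(1-\frac{\alpha}{R(n)}\Big).
\end{align*}
For $\pi^*$, the first inequality is an equality because $Z\le k^*-1$. The second is an equality because $\avg{a}\to\alpha$ and $\pi^*$ never transmits while $\Delta<k^*-1$. Thus $\pi^*$ minimizes $\bar Z$. By Proposition~\ref{prop_idle}, it also minimizes $\bar\Delta$, with value \eqref{eq_opt}. Finally, \eqref{eq_mix} is the average VAoI of $\pi^*$ by Lemma~\ref{lem_thr}.
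\end{proof}

\section{}
\label{app_multi}
\begin{proof}[Proof of Theorem~\ref{thm_multi}]
Fix $1\le i\le N$. By \eqref{eq_relay},
\begin{align}
&\E[\Delta_{i+1}(t+1)-\Delta_{i+1}(t)]\notag\\
&\qquad=p_g-\rho_i\,\E[\Delta_{i+1}(t)-\Delta_i(t)]. \label{eq_hop}
\end{align}
Node $i+1$ obtains its versions only from node $i$, so $\Delta_i\le\Delta_{i+1}$, and $\Delta_{i+1}$ grows by at most one per slot. Appendix~\ref{app_idle} therefore applies with $(\Delta_{i+1},\Delta_i,\rho_i)$ in place of $(\Delta,Z,p_s)$. It gives $\bar\Delta_{i+1}=\bar\Delta_i+p_g/\rho_i$, and \eqref{eq_multi} follows by induction on $i$.

If $\E[\Delta_i(t)]\to m<\infty$, set $e(t)=\E[\Delta_{i+1}(t)]-m-p_g/\rho_i$. Then \eqref{eq_hop} reads $e(t+1)=(1-\rho_i)e(t)+o(1)$. Since $0\le1-\rho_i<1$, we get $e(t)\to0$, and induction on $i$ proves the second claim.
\end{proof}

\section{}
\label{app_tail}
\begin{proof}[Proof of Corollary~\ref{cor_tail}]
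Set $u_{0,n}=\avg{\ind{Z\ge n}}$, and $u_{i,n}=\avg{\ind{\Delta_i\ge n}}$ for $i\ge1$. We show by induction on $i+n$ that $u_{i,n}$ converges under $\pi^*$, and that no feasible policy gives it a smaller lower limit.

This is trivial for $n=0$, as $u_{i,0}=1$. For $i=0$ and $1\le n<k^*$, it follows from Proposition~\ref{prop_level}, the limit being $1-\alpha/R(n)$. For $i=0$ and $n\ge k^*$, it holds because $u_{0,n}=0$ under $\pi^*$.

For $0\le i\le N$ and $n\ge1$, condition on $G(t)$ and $S_i(t)$ in \eqref{eq_relay}, or in \eqref{eq_virtual} if $i=0$, and average over $t<T$. Shifting time by one slot changes an averaged probability by at most $1/T$, so
\begin{align*}
&\big[1-(1-\rho_i)(1-p_g)\big]u_{i+1,n}\\
&\quad=(1-\rho_i)p_g\,u_{i+1,n-1}+\rho_i(1-p_g)\,u_{i,n}\\
&\qquad+\rho_ip_g\,u_{i,n-1}+O(1/T).
\end{align*}
The coefficient on the left is positive, those on the right are nonnegative, and none depends on the policy. The claim therefore passes from the three terms on the right to $u_{i+1,n}$.
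\end{proof}

\end{document}
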